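# Faster-Than-Viterbi Decoding of Hidden Markov Models Via Column Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cairo, Farina and Rizzi that $m$ observations of a time-homogeneous Hidden Markov Model with $n$ states can be decoded in $O(mn^2/\log n)$ worst-case time, after polynomial preprocessing. Their proof passes through online matrix-vector $(\max,+)$-multiplication and then through geometric dominance reporting. We compute the product directly. Once the rows are suitably sorted, a single comparison eliminates one column from half of them. Repeating this step handles an $8^t\times t$ block in $O(8^t)$ time, and the analysis comes down to the inequality $27/4<8$. The algorithm is deterministic, allows ties and zero probabilities, and places no restriction on the alphabet. Its preprocessing takes $O(n^{2+\varepsilon})$ time, for any fixed $\varepsilon>0$.

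## Introduction

A Hidden Markov Model (HMM) is a Markov chain that is seen only through random symbols emitted by its states. Such models are standard in coding theory, speech recognition and sequence analysis. We consider time-homogeneous models, in which the same probabilities govern every step.

**Maximum *a posteriori* decoding (MAPD).** The MAPD problem asks for a most likely sequence of states, given the emitted symbols. With $n$ states and $m$ symbols, the dynamic program of Viterbi (1967) takes $O(mn^2)$ time. Lifshits et al. (2009) saved a logarithmic factor for small alphabets. Cairo, Farina and Rizzi (2016, Theorem 3) obtained $O(mn^2/\log n)$ time for every time-homogeneous model, after polynomial preprocessing. This is the theorem we reprove.

Later, Backurs and Tzamos (2017), building on Larsen and Williams (2017), obtained a larger, randomized speedup for models with few distinct transition probabilities. Alman and Vassilevska Williams (2026) gave truly subcubic algorithms for the $(\max,+)$-product of two matrices. Those algorithms take both factors as input, whereas in Viterbi's recurrence each vector depends on the preceding product.

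The proof of Cairo, Farina and Rizzi is the simplest we know of for general models. It adapts a method of Chan (2008), also used by Bremner et al. (2014). The transition matrix is cut into strips of $t=\Theta(\log n)$ columns. For each column of a strip, a dominance query in $t$ dimensions reports the rows whose maximum lies in that column. The $t$ answers must be disjoint for the time bound to hold, so numbers are replaced by lexicographically ordered triples, which also encode infinite values. A dominance data structure with sublinear query overhead is then built, two recurrences in two variables are solved by induction, and the resulting exponents are balanced. Other data structures for such queries are now available (Chan 2017), but substituting one of them leaves the reduction in place.

**Approach.** We maintain a set of rows together with a list of columns that may still be needed for them. Take two of these columns, and sort the rows by the difference of their two entries. Whatever the input vector, one column is better on a prefix of this order, and the other is at least as good on the rest. One comparison at the middle row therefore removes a column from one of the two halves. We recurse on both halves until a single row or a single column is left. The sorting does not involve the vector, so it can be done beforehand for every possible branch.

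The ingredients have precedents. Comparing sums through differences is Fredman's trick (Fredman 1976). Discarding columns after inspecting a middle row is familiar from searching monotone matrices (Aggarwal et al. 1987). A median split in which one half loses a dimension underlies multidimensional divide-and-conquer (Bentley 1980). Our weight argument is a simple form of the bounds, exponential in the dimension, that Chan (2008) and Cairo, Farina and Rizzi prove for such splits. From the latter paper we also keep the view of decoding as online multiplication, and the use of narrow blocks. The step we have not found in earlier work is to run the recursion on the candidate columns of an arbitrary matrix, so that one search treats all the columns of a block together.

**Contributions.** (i) We prove the $O(n^2/\log n)$ bound for online multiplication, and with it the decoding theorem, without an intermediate geometric problem. (ii) Our single search partitions the rows, so it needs neither unique maxima nor an output-sensitive bound, and the input is not transformed. (iii) A weight count and a sum over the levels of a tree replace the two inductions and the balancing of exponents. The decoding time is that of Cairo, Farina and Rizzi; what we contribute is the simpler algorithm and proof.

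## Preliminaries

### Notation

Let $\mathbb R_*=\mathbb R\cup\{-\infty\}$, with $\log 0=-\infty$ and $-\infty+x=-\infty$ for $x\in\mathbb R_*$. As in the original theorem, probabilities are handled in logarithmic scale, and adding, subtracting or comparing two numbers takes constant time. Throughout, $n\ge2$.

### Hidden Markov Models (HMMs)

**Definition 1.** A time-homogeneous HMM of size $n$ has states $1,\dots,n$, an alphabet, initial probabilities $\pi_s$, probabilities $\mathcal T[s',s]$ of moving from $s'$ to $s$, and probabilities $\mathcal E[s,a]$ of emitting the symbol $a$ in state $s$.

Given symbols $y_1,\dots,y_m$, the MAPD problem is to find states $x_1,\dots,x_m$ that maximize
$$\pi_{x_1}\prod_{i=1}^{m-1}\mathcal T[x_i,x_{i+1}]\prod_{i=1}^{m}\mathcal E[x_i,y_i].$$

### The Viterbi algorithm

Let $\mathbf v_i[s]$ be the largest log-probability, jointly with $y_1,\dots,y_i$, of a path of $i$ states that ends in $s$. Then $\mathbf v_1[s]=\log\pi_s+\log\mathcal E[s,y_1]$, and maximizing over the next-to-last state gives
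$$\mathbf v_{i+1}[s]=\log\mathcal E[s,y_{i+1}]+\max_{s'}\{\log\mathcal T[s',s]+\mathbf v_i[s']\}.\tag{1}$$
Once these vectors are known, an optimal path is found backwards in $O(mn)$ time. Let $x_m$ maximize $\mathbf v_m$, and for $i=m-1,\dots,1$ let $x_i$ be any $s'$ attaining the maximum in (1) for $s=x_{i+1}$.

## Online matrix-vector multiplication problem

**Problem 1.** Preprocess an $n\times n$ matrix $\mathbf A$ over $\mathbb R_*$ so that, on receiving any $\mathbf b\in\mathbb R_*^n$, one can compute the vector $\mathbf A*\mathbf b$ defined by
$$(\mathbf A*\mathbf b)[i]=\max_j\{\mathbf A[i,j]+\mathbf b[j]\}.$$

**Lemma 1.** *If Problem 1 can be solved in time $Q(n)$ per vector, then MAPD can be solved in $O(m\,Q(n)+mn)$ time, after preprocessing one matrix that depends only on the model.*

*Proof.* Put $\mathbf A[s,s']=\log\mathcal T[s',s]$. By (1), $\mathbf v_{i+1}$ is obtained from $\mathbf A*\mathbf v_i$ with $n$ additions. The path is then recovered as above. ∎

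## From multiplication to column elimination

Say that column $k$ *beats* column $j$ in row $i$ if
$$\mathbf A[i,j]+\mathbf b[j]<\mathbf A[i,k]+\mathbf b[k].$$
Define $d_{jk}(i)=\mathbf A[i,j]-\mathbf A[i,k]$ if $\mathbf A[i,k]$ is finite, and $d_{jk}(i)=+\infty$ otherwise. This key does not depend on $\mathbf b$.

**Lemma 2.** *Sort any set of rows by nondecreasing $d_{jk}$, with ties in any order. For every $\mathbf b$, the rows in which $k$ beats $j$ form a prefix.*

*Proof.* Suppose that $k$ beats $j$ in row $r$, and that $d_{jk}(i)\le d_{jk}(r)$. Since beating is strict, $\mathbf A[r,k]$ and $\mathbf b[k]$ are finite. Hence $d_{jk}(i)\le d_{jk}(r)<+\infty$, so $\mathbf A[i,k]$ is finite too. Now
$$d_{jk}(i)+\mathbf b[j]\le d_{jk}(r)+\mathbf b[j]<\mathbf b[k],$$
and adding $\mathbf A[i,k]$ shows that $k$ beats $j$ in row $i$. ∎

We accumulate the product in a vector $\mathbf c$. A *block* $(R,C)$ consists of a nonempty list $R$ of rows and a nonempty list $C$ of columns. To *solve* it is to perform the updates
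$$\mathbf c[i]\leftarrow\max\Big\{\mathbf c[i],\ \max_{j\in C}\{\mathbf A[i,j]+\mathbf b[j]\}\Big\}\qquad\text{for all }i\in R.\tag{2}$$
A block is *terminal* if it has only one row or only one column. We write $C-j$ for the list $C$ without $j$.

**Algorithm 1** (column elimination).

```
SOLVE(R, C)
1  if (R, C) is terminal: perform (2) directly and return
2  j, k ← the first two columns of C
3  sort R by d_jk
4  R⁻ ← the first ⌊|R|/2⌋ rows;  R⁺ ← the rest;  r ← the first row of R⁺
5  if k beats j in row r
6      then SOLVE(R⁻, C − j);  SOLVE(R⁺, C)
7      else SOLVE(R⁻, C);      SOLVE(R⁺, C − k)
```

## An $O(n^2/\log n)$ algorithm

**Lemma 3.** *Let $t\ge1$ be an integer. A block with at most $8^t$ rows and at most $t$ columns can be preprocessed in $O(64^t)$ time and memory, and then solved for any $\mathbf b$ in $O(8^t)$ time.*

*Proof.* We use Algorithm 1.

**Correctness.** If $k$ beats $j$ in row $r$, then by Lemma 2 it does so throughout $R^-$, so deleting $j$ changes no maximum in these rows. Otherwise, by the same lemma, $k$ beats $j$ nowhere in $R^+$, so deleting $k$ changes no maximum in those rows. In both cases, solving the two smaller blocks solves $(R,C)$.

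**Preprocessing.** Lines 2–4 do not read $\mathbf b$, so we execute them in advance for both outcomes of every test. This builds a tree in which each nonterminal block has as children the four blocks of lines 6–7. The rows are halved at each level, so the depth is at most $3t$.

At depth $3t-u$ there are at most $64^t/4^u$ blocks, each with at most $2^u$ rows. Sorting and storing the rows of one of them costs $O((u+1)2^u)$. Its column list costs $O(1)$, since it can share the parent's linked list from the third element on. The total is
$$O\Big(64^t\sum_{u\ge0}\frac{u+1}{2^u}\Big)=O(64^t).$$

**Time analysis.** Fix $\mathbf b$. With the tree in hand, a nonterminal call makes one test and follows two pointers. The terminal blocks reached partition the rows, so there are at most $8^t$ of them, and fewer nonterminal calls. It remains to bound the work in line 1.

Give a block $(R,C)$ the *weight* $2^{|C|}$. A nonterminal call replaces a block of weight $w$ by two blocks of weights $w$ and $w/2$. Each of the at most $3t$ rounds of splitting therefore multiplies the total weight by at most $3/2$. So the terminal blocks reached have total weight at most
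$$2^t(3/2)^{3t}=(27/4)^t<8^t.$$
A terminal block has $\max\{|R|,|C|\}\le|R|+2^{|C|}$ entries. Summing over these blocks, line 1 inspects at most $8^t+8^t$ entries in all. ∎

The main theorem follows by tiling the matrix.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. After a preprocessing that takes $O(n^{2+\varepsilon}/\log n)$ time and memory, deterministic algorithms solve*

1. *Problem 1 in $O(n^2/\log n)$ worst-case time per vector;*
2. *MAPD in $O(mn^2/\log n)$ worst-case time, for any time-homogeneous HMM of size $n$ and any sequence of $m$ observations.*

*The preprocessing depends only on the matrix or the model, and the implied constants only on $\varepsilon$.*

*Proof.* Let $t=\lceil\varepsilon\log_8n\rceil$, so that $8^t<8n^\varepsilon\le8n$. Tile $\mathbf A$ with
$$\lceil n/8^t\rceil\,\lceil n/t\rceil=O\big(n^2/(t\,8^t)\big)$$
blocks of at most $8^t$ rows and $t$ columns. To compute $\mathbf A*\mathbf b$, set every entry of $\mathbf c$ to $-\infty$ and solve all the blocks. By Lemma 3 this takes $O(n^2/t)$ time, after a preprocessing of cost $O(8^tn^2/t)$. This proves the first claim, and Lemma 1 gives the second. ∎

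Even for $\varepsilon=1$, the preprocessing is absorbed by the decoding bound as soon as $m\ge n$. If $m\ge2$ is known in advance, taking $t=\lceil\log_8\min\{m,n\}\rceil$ in the same proof gives total time $O(mn^2/\log\min\{m,n\})$, preprocessing included.

## Conclusion and future works

The logarithmic speedup over the Viterbi algorithm follows from one rule: a comparison at the middle row removes a column from half of the rows. We have not implemented the algorithm and make no claim about its practical speed. Two questions seem natural:

- The stored tree branches four ways, while a query follows only two branches at each node. Can nodes be shared so that $O(n^2)$ memory suffices for the same query time?
- Can column elimination save a second logarithmic factor with a comparably short proof?
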